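# All optimal solutions are created equal: Generic uniqueness of representations in deep nonlinear neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Comparing the representations of two networks is informative only if the task they solve constrains those representations. Norm minimisation is known to supply such a constraint in linear networks, and under some conditions in shallow nonlinear networks whose function is prescribed on all inputs. We prove that it does so in deep nonlinear networks trained on finite data. For tanh and logistic networks of any depth and width, any training inputs and almost every task, the optimal network under weight decay is unique up to relabelling its neurons. More strongly, any two stationary points with the same objective value are the same network up to relabelling. The results cover minimum-norm interpolation, regression and classification, with or without a penalty on hidden activity. They also hold for every analytic activation function after an arbitrarily small generic perturbation. In contrast, minimum-norm ReLU networks admit a continuum of representational geometries on an open set of datasets. The proof uses the Ax–Schanuel theorem to show that the errors of a stationary network are algebraically independent of its hidden activity.

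## 1. Introduction

Independently trained networks often develop similar hidden representations (Li et al., 2016). This observation motivates the Platonic representation hypothesis (Huh et al., 2024), and it supports the use of representational similarity analysis to compare models with brains (Kriegeskorte et al., 2008). However, solving the same task is not enough to produce such agreement. Braun et al. (2025) showed that two-layer linear networks can implement one function with almost arbitrary representations. They also found a remedy: among the solutions that minimise the norm of the weights, or of the hidden activity and readout, the representational similarity matrix (RSM) is unique.

Does this remedy survive nonlinearity and depth? Theiss et al. (2026) give conditions under which it does for one hidden layer, within a family of networks that compute the same function on every input. A task, however, specifies only finitely many examples. An overparametrised network can fit them with a continuum of different functions, and norm minimisation over these solutions is non-convex. Unrelated networks could therefore tie for the optimum. Generic perturbation of the data does not obviously break such ties, because the data may have far fewer degrees of freedom than the network.

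Here, we show that these ties almost never occur. Our **contributions** are the following.

- We prove that, for almost every task, the objective value identifies a stationary network up to relabelling its neurons. No condition is placed on depth, width, sample size or inputs.
- We deduce that the optimal network is unique, and hence that the task determines the RSM of every hidden layer.
- We show that function and representation cease to be dissociable among stationary networks of the regularised loss.
- We exhibit an open set of datasets on which uniqueness fails for ReLU networks. This answers, in the negative, a question of Kim et al. (2025) on almost-sure uniqueness.

All proofs are in the appendices.

## 2. Setting and preliminaries

We consider a fully connected network with $L\ge1$ hidden layers of widths $N_1,\dots,N_L$, and write $N=\sum_{\ell=1}^L N_\ell$. The columns of $X\in\mathbb R^{N_0\times P}$ are the training inputs. Let $\bar H$ denote a matrix $H$ with a row of ones appended. The network computes

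$$H_0=X,\qquad Z_\ell=W_\ell\bar H_{\ell-1},\qquad H_\ell=\sigma(Z_\ell),\qquad \hat Y=W_{L+1}\bar H_L\in\mathbb R^{N_{L+1}\times P}.$$

Its parameters $\theta=(W_1,\dots,W_{L+1})$ include the biases. The RSM of layer $\ell$ is $\mathrm{RSM}_\ell=H_\ell^TH_\ell$.

**Assumption 2.1.** The activation function is of one of two kinds.

- **(A1)** $\sigma(z)=\tanh z$, or $\sigma(z)=1/(1+e^{-z})$.
- **(A2)** $\sigma(z)=\sigma_0(z)+e^{-z^2}\sum_{i=0}^{D-1}a_iz^i$, where $\sigma_0:\mathbb R\to\mathbb R$ is any real-analytic function, $D\ge4PN$ and $a\in\mathbb R^D$.

In (A2), $\sigma_0$ may be GELU, SiLU, softplus or the identity, and $a$ may be arbitrarily small.

Given any $\mu_1,\dots,\mu_L\ge0$, the cost of a network is

$$\Omega(\theta)=\frac12\sum_{\ell=1}^{L+1}\|W_\ell\|_F^2+\frac12\sum_{\ell=1}^{L}\mu_\ell\|H_\ell\|_F^2 .$$

**Definition 2.2.** We study three problems, each with an objective $J$ and a *task* $\tau$.

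- **(I) Interpolation.** Minimise $J=\Omega$ subject to $\hat Y=Y$. The task is $\tau=Y$.
- **(R) Regression.** Minimise $J=\frac1{2\lambda}\|\hat Y-Y\|_F^2+\Omega$, with $\lambda>0$ fixed. The task is $\tau=Y$.
- **(C) Classification.** Fix labels $y_1,\dots,y_P$ in which each of $C=N_{L+1}\ge2$ classes occurs. Minimise $J=-\sum_nc_n\log\operatorname{softmax}(\hat y_n)_{y_n}+\Omega$, where $\hat y_n$ is column $n$ of $\hat Y$. The task is the vector $\tau=c\in(0,\infty)^P$ of example weights.

For $\mu=0$, the cost is ordinary weight decay, and (I) is the deep nonlinear version of the minimum weight-norm solution of Braun et al. (2025). The activity terms correspond to their representation norm, and have the same link to noise. Independent zero-mean noise of variance $v$ in the entries of $W_{\ell+1}$ perturbs the input to the next layer by $vN_{\ell+1}(\|H_\ell\|_F^2+P)$ in mean square. In particular, the expected weight-decay objective under readout noise is, up to a constant, an instance of (R).

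**Definition 2.3.** A network is *stationary* for (R) or (C) if $\nabla J(\theta)=0$. It is stationary for (I) if $\hat Y=Y$ and a Lagrange multiplier exists. In all three cases,

$$\nabla\Omega(\theta)=\sum_{k,n}R_{kn}\nabla\hat Y_{kn}(\theta)\tag{1}$$

for an *error matrix* $R$. In (I), $R$ is the multiplier. In (R), $R=(Y-\hat Y)/\lambda$. In (C), column $n$ of $R$ is $c_ne_n$, where $e_n=\delta_{y_n}-\operatorname{softmax}(\hat y_n)$ and $\delta_y$ is the one-hot vector of class $y$.

**Definition 2.4.** A *relabelling* permutes the neurons within hidden layers. For tanh, it may also negate the incoming weights, bias and outgoing weights of any hidden neurons. Networks related by a relabelling are *equivalent*.

There are finitely many relabellings. They preserve the network function, the objective, stationarity and all RSMs.

Under (A1), "for almost every task" means for all $\tau$ outside a Lebesgue null set. Under (A2), it means for almost every pair $(\tau,a)$. By Fubini's theorem, almost every fixed $a$ then works for almost every $\tau$.

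## 3. Uniqueness of solutions in deep nonlinear networks

Throughout this section, we fix an arbitrary architecture, arbitrary inputs $X$ and arbitrary regularisation coefficients, under Assumption 2.1.

**Theorem 3.1.** *In each of (I), (R) and (C), for almost every task, any two stationary networks with the same objective value are equivalent. In (R) and (C), for almost every task, the following conditions on two stationary networks $\theta,\theta'$ imply one another:*

1. *$\theta$ and $\theta'$ are equivalent;*
2. *$J(\theta)=J(\theta')$;*
3. *the outputs on the training inputs agree, $\hat Y=\hat Y'$;*
4. *the RSMs of the last hidden layer agree, $\mathrm{RSM}_L=\mathrm{RSM}'_L$.*

The theorem covers local minima and saddle points, including those with duplicated or silent neurons. Genericity is required of the task, and nothing is assumed about the weights. Applied to global minima, it gives the conclusion we set out to prove.

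**Theorem 3.2.** *For almost every task, (R) and (C) have exactly one global minimiser up to relabelling. The same holds for (I), for almost every $Y$ that the architecture can fit. Consequently, all optimal networks compute the same function on every input, and have the same RSM in every layer on every set of stimuli.*

In the terminology of Braun et al. (2025), optimal representations are *task-specific* at every depth. The conclusion is sharper than in linear networks, where a rotation of the hidden space remains free. Here the task determines the tuning of each neuron.

Some tasks must be excluded. Consider (R) with one tanh neuron, inputs $(-1,0,1)$ and targets $(0,1,0)$. Constant functions have squared error at least $2/3$, whereas a steep step approaches $1/2$. For small $\lambda$, every optimum is therefore strictly monotone, and its mirror image is a second, inequivalent optimum.

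### 3.1. Why stationarity determines hidden-layer representations

The proof has three steps.

First, stationarity expresses every weight as a polynomial in the errors $R$, the hidden activities $\sigma(z)$ and the slopes $\sigma'(z)$.

Second, suppose two networks stay tied as the task varies over an open set. Their pre-activations are polynomials in the errors, activities and slopes, while the activities are transcendental functions of the pre-activations. The theorem of Ax (1971) shows that both facts can hold only if the errors satisfy no polynomial relation with the activities of the two networks. We may therefore treat the errors as free variables while holding all activities fixed (Appendix B).

Third, we use this freedom to compare the networks. The outputs of a stationary network are $\hat Y=R(\mathrm{RSM}_L+\mathbf 1\mathbf 1^T)$, so equal outputs force equal RSMs in the last layer. Setting the errors on all but two examples to zero then lets us match individual neurons and recover the RSM one layer earlier. Repeating this step reaches the input (Appendix C).

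## 4. Implications for neural data analysis

### 4.1. Representational comparisons

By Theorem 3.2, any two optimal networks for a generic task are perfectly aligned, whether alignment is measured by RSMs, linear predictivity or matching of single neurons. This conclusion persists under small optimisation error.

**Corollary 4.1.** *For almost every task, along any sequence of networks whose objective tends to its minimum (with $\hat Y=Y$ in (I)), the RSM of every layer converges to the unique optimal RSM.*

Stationary networks can also be compared across widths.

**Corollary 4.2.** *Let $\sigma=\tanh$. For almost every task, two stationary networks of the same depth and arbitrary widths that have the same objective value become equivalent after padding with neurons whose weights are all zero. In (R) and (C), equal training outputs also suffice.*

### 4.2. Drifting neural representations

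In linear networks, representations can rotate continuously at no cost in error or norm. Under Theorem 3.2, the optimal set is finite, so no such path exists. Any drift away from an optimum must raise the objective, unless the task or the cost itself changes.

## 5. ReLU networks

Nonlinearity alone does not guarantee uniqueness. ReLU neurons can be split into parallel copies at no cost, but this leaves the RSM unchanged. The next result shows that the RSM can also vary among optima, and that perturbing the data does not remove this freedom.

**Theorem 5.1.** *Consider (I) or (R) with $\mu=0$, scalar inputs and outputs, $P=5$, and one hidden layer of at least six ReLU neurons. There is a non-empty open set of datasets $(X,Y)$ on which a continuum of global minimisers compute the same function and have pairwise different RSMs.*

The construction uses the identity $z_+-(-z)_+=z$ to trade neurons for oppositely oriented ones (Appendix E).

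## 6. Related work

**Uniqueness of regularised solutions.** The closest results are those of Braun et al. (2025) for two-layer linear networks and of Theiss et al. (2026) for symmetry orbits of networks with one hidden layer. Mishkin & Pilanci (2023) describe the optimal sets of shallow ReLU networks. For univariate shallow ReLU networks, uniqueness of the optimal function is known with penalised biases and a free skip connection (Boursier & Flammarion, 2023), and for generic multi-task data (Nakhleh et al., 2024). Kim et al. (2025) construct non-unique examples from dual certificates and ask whether uniqueness holds almost surely. Theorem 5.1 combines their method with a symmetry described by Martinelli et al. (2024). Expressing stationary weights through activities and backpropagated errors is standard, and underlies the reformulations of Jacot et al. (2022).

**Identifiability.** Under non-degeneracy conditions, the whole input-output map of a tanh network determines its weights up to symmetry (Sussmann, 1992; Fefferman, 1994; Vlačić & Bölcskei, 2021). The pole argument in Lemma C.2 comes from this literature. Identification from finitely many samples is possible when they are sufficiently numerous relative to the parameters (Sontag, 2002; see also Grohs & Trödler, 2026). Theorem 3.1 replaces this requirement with stationarity, and so applies at any degree of overparametrisation.

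**Convergence of representations.** Ziyin & Chuang (2025) prove alignment in deep linear networks. Balestriero & LeCun (2026) obtain it for the outputs of self-supervised encoders optimised over a function space. Yamins & Nayebi (2026) show that, for minimal ReLU and softplus networks, affine alignment of the terminal layer propagates to earlier layers. Our induction runs in the same direction as theirs. It derives the initial alignment from the objective, and needs no minimality assumption.

## 7. Discussion

For the networks studied here, weight decay and a generic task leave no freedom in the optimal solution beyond relabelling neurons. Optimality is thus a sufficient explanation for representational alignment, even when parameters vastly outnumber examples.

The results have limits. They do not show that training reaches a global optimum, and they give no rate in Corollary 4.1. They require that all weights and biases be penalised. The activity penalty measures the noise injected into each layer, but not its propagation through later layers. Finally, GELU, SiLU and softplus are covered only after a generic perturbation. The unperturbed cases, and residual architectures, remain open.

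## A. Notation and preliminaries

We write $\circ$ for the entrywise product and $\langle\cdot,\cdot\rangle$ for the Frobenius inner product, and set $\psi=\sigma\sigma'$. A prime on a network quantity refers to the second network. For an open ball $U$ in Euclidean space, $\mathcal M(U)$ is the fraction field of the real-analytic functions on $U$. Spans of differentials are taken over $\mathcal M(U)$.

**Theorem A.1** (Ax, 1971, Theorem 3). *Let $t_1,\dots,t_\nu$ be analytic on $U$, and suppose that no non-trivial rational linear combination of them is constant. Let $\rho$ be the dimension of the span of $dt_1,\dots,dt_\nu$. Then*
$$\operatorname{trdeg}_{\mathbb R}\mathbb R(t_1,\dots,t_\nu,e^{t_1},\dots,e^{t_\nu})\ge\nu+\rho .$$

**Lemma A.2.** *Let $\mathcal B$ be the common zero set of finitely many analytic functions on an open subset of $\mathbb R^p\times\mathbb R^q$. If the projection of $\mathcal B$ to $\mathbb R^p$ is not a null set, then $\mathcal B$ contains the graph of an analytic map on an open ball in $\mathbb R^p$.*

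*Proof.* A real-analytic set is a countable union of analytic submanifolds (Bierstone & Milman, 1988, §2). By Sard's theorem, the projection is a submersion at some point of one of them. The analytic implicit function theorem gives a local section there. ∎

## B. The algebraic structure of stationary networks

### B.1. Stationarity equations

Let $S_\ell=\sigma'(Z_\ell)$ and $K_\ell=\bar H_\ell^T\bar H_\ell=H_\ell^TH_\ell+\mathbf 1\mathbf 1^T$. With $R$ held fixed, let $\Delta_\ell$ be the backpropagated gradient of $\langle R,\hat Y\rangle-\frac12\sum_i\mu_i\|H_i\|_F^2$ with respect to $Z_\ell$, and set $\Delta_{L+1}=R$. Equation (1) reads

$$W_\ell=\Delta_\ell\bar H_{\ell-1}^T\qquad(1\le\ell\le L+1).\tag{2}$$

Without its bias column, $W_{\ell+1}$ therefore equals $\Delta_{\ell+1}H_\ell^T$. Substituting this into the backpropagation rule gives, for $1\le\ell\le L$,

$$B_\ell:=\Delta_{\ell+1}^T\Delta_{\ell+1}-\mu_\ell I,\qquad \Delta_\ell=S_\ell\circ(H_\ell B_\ell),\qquad Z_\ell=\Delta_\ell K_{\ell-1},\qquad \hat Y=RK_L.\tag{3}$$

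By downward induction on $\ell$, all weights, pre-activations and outputs are polynomials in the entries of $R$, the $H_\ell$ and the $S_\ell$.

### B.2. Tied pairs

Let $\omega=\tau$ under (A1), and $\omega=(\tau,a)$ under (A2). A *tied pair* consists of two analytic maps $\omega\mapsto(\theta,R)$ and $\omega\mapsto(\theta',R')$ on an open ball $U$. Both give a stationary network and its error matrix for every $\omega\in U$. In addition, either $J(\theta)=J(\theta')$ throughout $U$, or the problem is (R) or (C) and $\hat Y=\hat Y'$ throughout $U$.

**Proposition B.1.** *The two networks of a tied pair are equivalent throughout $U$.*

The proof occupies the remainder of Appendix B, Appendix C and Appendix D.1. In it, all quantities are functions on $U$, and "non-zero" means not identically zero.

We begin with the classical envelope argument. In (R), stationarity gives $\partial_YJ(\theta(\omega))=R$. In (I), the same formula follows from (1) and $\hat Y=Y$. In (C), the derivative of $J(\theta(\omega))$ with respect to $c_n$ is the cross-entropy on example $n$. Hence, for either kind of tie:

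- in (I) and (R), $R=R'$ and $\hat Y=\hat Y'$;
- in (C), the two networks have the same cross-entropy on each example.

Let $u$ list the entries of $R$ in (I) and (R), and let $u=c$ in (C). In all cases, $u$ is common to both networks and has $m=\dim\tau$ entries.

### B.3. Errors are independent of activity

Let $\mathcal Z$ be the following list of functions. Under (A1), it includes all hidden pre-activations of both networks. In (C), it includes all entries of $\hat Y$ and $\hat Y'$. It includes nothing else, and may be empty.

Modulo constants, $\mathcal Z$ generates a finitely generated torsion-free abelian group. Choose integer combinations $t_1,\dots,t_\nu$ of members of $\mathcal Z$ whose classes form a basis of this group. The $t_i$ satisfy the hypothesis of Theorem A.1. Each $z\in\mathcal Z$ is an integer combination of the $t_i$ plus a real constant. We write $z(T)$ for the corresponding affine function of $T\in\mathbb R^\nu$.

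Under (A2), let $\zeta_1,\dots,\zeta_\kappa$ be the distinct functions among the hidden pre-activations of both networks, so that $\kappa\le2PN$. Under (A1), set $\kappa=0$. Define

$$\xi=\big(e^{t_1},\dots,e^{t_\nu},\ \sigma(\zeta_1),\sigma'(\zeta_1),\dots,\sigma(\zeta_\kappa),\sigma'(\zeta_\kappa)\big),\qquad\mathcal E=\mathbb R(\xi)\subset\mathcal M(U).$$

Under (A1), $\sigma(z)$ and $\sigma'(z)$ are rational in $e^z$. In every case, $\mathcal E$ therefore contains the entries of $H_\ell$, $S_\ell$ and $K_\ell$ for both networks. In (C), it also contains those of $e_n$ and $e_n'$.

**Lemma B.2.** *The $\nu+2\kappa+m$ functions $(\xi,u)$ are algebraically independent over $\mathbb R$.*

*Proof.* By (3), the field $\mathcal E(u)$ contains all pre-activations and outputs. It therefore contains every $t_i$ and $\zeta_j$. It also contains the entries of $\tau$, which equals $\hat Y$ in (I), $\hat Y+\lambda R$ in (R), and $u$ in (C).

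The span of the differentials of elements of $\mathcal E(u)$ thus contains the $m$ forms $d\tau_i$. Under (A2), writing $\phi_i(z)=z^ie^{-z^2}$, it also contains

$$d\big(\sigma(\zeta_j)\big)-\sigma'(\zeta_j)\,d\zeta_j=\sum_i\phi_i(\zeta_j)\,da_i,\qquad d\big(\sigma'(\zeta_j)\big)-\sigma''(\zeta_j)\,d\zeta_j=\sum_i\phi_i'(\zeta_j)\,da_i .$$

At a point of $U$ where the $\zeta_j$ take distinct values, these $2\kappa$ forms are independent by Hermite interpolation, since $D\ge2\kappa$. So in all cases the span has dimension at least $m+2\kappa$.

Let $\mathcal E_0=\mathbb R(t,e^t)\subset\mathcal E(u)$. The differentials of its elements span the same space as the $dt_i$, of dimension $\rho$. We can therefore choose at least $m+2\kappa-\rho$ elements of $\mathcal E(u)$ whose differentials are independent modulo that space. These elements are algebraically independent over $\mathcal E_0$, because differentiating a relation of least degree would give a relation of lower degree. With Theorem A.1,

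$$\operatorname{trdeg}_{\mathbb R}\mathcal E(u)\ge(\nu+\rho)+(m+2\kappa-\rho)=\nu+2\kappa+m .$$

This is the number of generators $(\xi,u)$, so they are algebraically independent. ∎

We use three consequences.

**(E1)** The entries of $u$ are indeterminates over $\mathcal E$. In any identity in $\mathcal E[u]$, we may compare coefficients or substitute for $u$.

**(E2)** The field $\mathcal E$ is a field of rational functions in $\xi$. As such functions, activities, slopes and softmax probabilities have no poles on the positive orthant, and slopes are positive there. Polynomial identities between them may be evaluated at any point of the orthant. Evaluating $e^{t_i}$ at $e^{T_i}$ amounts to replacing each $z\in\mathcal Z$ by $z(T)$. In particular, if $w_j\in\mathcal E$ are positive on the orthant and $h_j\in\mathcal E$ are not all zero, then $\sum_jw_jh_j^2\ne0$. All diagonal entries of $K_\ell$ are therefore non-zero.

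**(E3)** Suppose that no real linear combination of some given members of $\mathcal Z$ is a non-zero constant. Then their affine functions vanish at a common point $T_0$. Indeed, if the linear system $z(T)=0$ were inconsistent, some combination of these affine functions would be a non-zero constant, and we could put $T=t$.

In (C), the entries of $\hat Y$ and $\hat Y'$ are linear forms in $u$ over $\mathcal E$. By (E3), they all vanish at some point $T_0$. There $e_n=e_n'=\delta_{y_n}-\mathbf 1/C$, so $e_p^Te_q$ takes the value $\mathbb 1[y_p=y_q]-1/C\ne0$. Hence, for either network,

$$e_p^Te_q\ne0\quad\text{for all }p,q.\tag{4}$$

In (I) and (R), we define every $e_n$ to be one fixed unit vector, so that (4) holds there too.

## C. Hidden-layer representations

Call a neuron *silent* if its row of $H_\ell$ is zero, and a layer silent if all its neurons are. Silent neurons can occur only for tanh. Logistic activities are positive, and under (A2) the activities are among the indeterminates $\xi$.

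If a hidden layer $\ell+1$ is silent, so is layer $\ell\ge1$. Indeed, (3) gives $\Delta_{\ell+1}=0$ and $Z_\ell=-\mu_\ell\psi(Z_\ell)K_{\ell-1}$. Since $K_{\ell-1}$ is positive semidefinite, $\langle\psi(Z_\ell),Z_\ell\rangle\le0$. For tanh, $z\psi(z)>0$ unless $z=0$, so $Z_\ell=0$.

Within a layer $\ell$, write $z_{jn},h_{jn},s_{jn}$ for the entries of $Z_\ell,H_\ell,S_\ell$, and write $K=K_{\ell-1}$. By (3) and the symmetry of $B_\ell$,

$$z_{jn}=\tfrac12\operatorname{Tr}(B_\ell M^{jn}),\qquad M^{jn}_{pq}=K_{pn}s_{jp}h_{jq}+K_{qn}s_{jq}h_{jp}\in\mathcal E.\tag{5}$$

The next lemma shows that the single function $z_{jn}$ determines the whole matrix $M^{jn}$.

**Lemma C.1.** *Suppose that layer $\ell$ is not silent.*

1. *If $M$ is a non-zero symmetric matrix over $\mathcal E$, then $\operatorname{Tr}(B_\ell M)$ has positive degree in $u$.*
2. *If neuron $j$ is not silent, then for every $n$ the function $z_{jn}$ is non-constant and $h_{jn}\ne0$.*

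*Proof.* All hidden layers above $\ell$ are non-silent, so we may use downward induction. By (3), $B_\ell$ has degree at most $2^{L-\ell+1}$ in $u$. Let $\tilde B_\ell$ be its homogeneous part of that degree. Then

$$\tilde B_L=R^TR,\qquad\tilde B_{\ell-1}=\tilde\Delta_\ell^T\tilde\Delta_\ell,\qquad\tilde\Delta_\ell=S_\ell\circ(H_\ell\tilde B_\ell).$$

Fix $p\ne q$. (If $P=1$, omit everything involving $q$.) Using (E1), substitute for $u$ so that column $p$ of $R$ is $e_p$, column $q$ is $\varepsilon e_q$, and all other columns vanish. Here $\varepsilon$ is a new indeterminate. We claim that $\tilde B_\ell$ is then supported on $\{p,q\}^2$, with

$$(\tilde B_\ell)_{pp}=\alpha_\ell+O(\varepsilon),\qquad(\tilde B_\ell)_{pq}=\beta_\ell\varepsilon+O(\varepsilon^2),\qquad(\tilde B_\ell)_{qq}=O(\varepsilon^2),\tag{6}$$

for non-zero $\alpha_\ell,\beta_\ell\in\mathcal E$. For $\ell=L$, this follows from (4).

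Assume (6) at layer $\ell$ for all $p\neq q$, and suppose that $\operatorname{Tr}(\tilde B_\ell M)=0$ with $M$ symmetric. The constant term in $\varepsilon$ gives $M_{pp}=0$ for every $p$. The linear term then gives $M_{pq}=0$. This proves part 1.

For part 2, note that $M^{jn}=vh^T+hv^T$, where $v_p=K_{pn}s_{jp}$ and $h_p=h_{jp}$. We have $v_n\ne0$ and $h\ne0$, so $M^{jn}\ne0$. By part 1 and (5), $z_{jn}$ is non-constant. For tanh this implies $h_{jn}\ne0$, and in the other cases $h_{jn}\ne0$ is automatic.

It remains to pass (6) to layer $\ell-1$. After the substitution, only columns $p$ and $q$ of $\tilde\Delta_\ell$ can be non-zero, and

$$(\tilde\Delta_\ell)_{jp}=\alpha_\ell s_{jp}h_{jp}+O(\varepsilon),\qquad(\tilde\Delta_\ell)_{jq}=\beta_\ell s_{jq}h_{jp}\,\varepsilon+O(\varepsilon^2).$$

Thus (6) holds at layer $\ell-1$ with

$$\alpha_{\ell-1}=\alpha_\ell^2\sum_js_{jp}^2h_{jp}^2,\qquad\beta_{\ell-1}=\alpha_\ell\beta_\ell\sum_js_{jp}s_{jq}h_{jp}^2 .$$

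Both are non-zero by part 2 and (E2). ∎

**Lemma C.2.** *Let $z,z'$ and $z_1,\dots,z_r,z_1',\dots,z_r'$ be hidden pre-activations of either network.*

1. *If $\sum_j\sigma(z_j)^2=\sum_j\sigma(z'_j)^2$, then after reordering $z'_j=z_j$ for all $j$ (or $z_j'=\pm z_j$ for tanh).*
2. *If $\sigma(z)=\sigma(z')$ or $\psi(z)=\psi(z')$, then $z=z'$.*

*Proof.* Under (A2), both statements follow by comparing monomials in $\xi$.

Assume (A1). By Lemma C.1, every pre-activation is either non-constant or, for tanh only, zero. By (E2), the assumed identities hold for the affine functions $z(T)$. Restrict $T$ to a line on which the distinct functions among the $\pm z(T)$ stay distinct, and the non-constant ones stay non-constant. Let $x$ be a coordinate on this line.

For part 1, drop the zero pre-activations and collect equal terms. For tanh, first change signs so that every coefficient of $x$ is positive. If the two lists do not match, we obtain a non-empty relation

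$$\sum_im_i\,\sigma(\alpha_ix+\beta_i)^2=0,$$

with $m_i\ne0$, $\alpha_i\ne0$ and distinct pairs $(\alpha_i,\beta_i)$. It extends meromorphically to complex $x$. The poles of term $i$ nearest the real axis are $(-\beta_i\pm\mathrm i\eta)/\alpha_i$, where $\eta=\pi/2$ for tanh and $\eta=\pi$ for the logistic function.

Choose $i$ with $|\alpha_i|$ maximal. Another term can have a pole at these points only if its pair is $(-\alpha_i,-\beta_i)$. For tanh there is no such term, so the pole cannot cancel. For the logistic function, the one or two terms concerned sum to $m_i\sigma^2+m'(1-\sigma)^2$, evaluated at $\alpha_ix+\beta_i$. This is a non-constant polynomial in $\sigma$, so it has a pole. Both cases are contradictions.

For part 2, $\sigma$ is injective, so only the statement about $\psi$ needs proof. For tanh, $\psi$ vanishes only at $0$, which settles the case where $z$ or $z'$ is zero. Otherwise, $z'=\gamma z+\delta$ on the line with $\gamma\ne0$, and $\psi(\gamma w+\delta)=\psi(w)$ for all real $w$. Integrating $|\psi|$ gives $|\gamma|=1$.

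The case $\gamma=-1$ is impossible. For tanh, $\psi$ has opposite signs near $\pm\infty$. For the logistic function, it decays as $e^{-w}$ at $+\infty$ and as $e^{2w}$ at $-\infty$. Hence $\gamma=1$, and $\delta=0$ because $\psi$ is not periodic. ∎

**Lemma C.3.** *If a tied pair satisfies $R=R'$ and $\hat Y=\hat Y'$, its networks are equivalent throughout $U$.*

*Proof.* By (3), $R(K_L-K_L')=0$. Comparing coefficients of $u$ gives $K_L=K_L'$; in (C), this uses $e_p\ne0$. Also $B_L=B_L'$.

Suppose that $K_\ell=K'_\ell$ and $B_\ell=B'_\ell$. We show that, after relabelling layer $\ell$ of $\theta'$, we have $Z_\ell=Z_\ell'$ and $K_{\ell-1}=K'_{\ell-1}$. Such a relabelling changes none of the matrices $K_i'$ or $B_i'$, nor the pre-activations of other layers. By (3), it will follow that $\Delta_\ell=\Delta_\ell'$ and, if $\ell>1$, that $B_{\ell-1}=B_{\ell-1}'$. The induction can then continue.

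If layer $\ell$ is silent in one network, then $K_\ell=K_\ell'$ makes it silent in both. All lower hidden layers are then silent in both, and their pre-activations agree. So assume that it is not silent.

*Matching neurons on one example.* Fix $n$. Since $(K_\ell)_{nn}=(K'_\ell)_{nn}$, Lemma C.2 lets us relabel so that $z_{jn}=z'_{jn}$ for every $j$. By (5) and Lemma C.1, the matrices $M^{jn}$ of the two networks agree. Write $K=K_{\ell-1}$ and $K'=K'_{\ell-1}$. The entries $(p,p)$ and $(n,p)$ of these matrices give, for all $j$ and $p$,

$$K_{pn}\psi(z_{jp})=K'_{pn}\psi(z'_{jp}),\tag{7}$$

$$K_{nn}s_{jn}h_{jp}+K_{pn}s_{jp}h_{jn}=K'_{nn}s_{jn}h'_{jp}+K'_{pn}s'_{jp}h_{jn}.\tag{8}$$

*Recovering the previous RSM.* Taking $p=n$ and a non-silent $j$ in (7) gives $K_{nn}=K'_{nn}$.

For general $p$, apply Lemma C.2 to $(K_\ell)_{pp}=(K'_\ell)_{pp}$. It shows that $\sum_j\psi(z_{jp})^2=\sum_j\psi(z'_{jp})^2$, and this sum is non-zero by Lemma C.1. Squaring (7) and summing over $j$ therefore gives $K'_{pn}=\pm K_{pn}$.

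To fix the sign, multiply (8) by $h_{jn}/s_{jn}$ and sum over $j$. The first terms on the two sides cancel, because $(K_\ell)_{np}=(K'_\ell)_{np}$. This leaves

$$K_{pn}\sum_j\frac{s_{jp}}{s_{jn}}h_{jn}^2=K'_{pn}\sum_j\frac{s'_{jp}}{s_{jn}}h_{jn}^2 .$$

By (E2), the two sums do not add to zero. So $K'_{pn}=-K_{pn}$ forces $K_{pn}=0$, and in either case $K'_{pn}=K_{pn}$.

*Matching neurons on all examples.* If $K_{pn}\ne0$, then (7) gives $\psi(z_{jp})=\psi(z'_{jp})$. If $K_{pn}=0$, then (8) gives $h_{jp}=h'_{jp}$. By Lemma C.2, $z_{jp}=z'_{jp}$ in both cases. Hence $Z_\ell=Z'_\ell$. The argument now applies to every $n$ without further relabelling, so $K=K'$.

At the end of the induction, the networks have the same $R$, $H_\ell$ and $S_\ell$. By (2) and (3), they have the same weights. ∎

This proves Proposition B.1 for (I) and (R).

## D. Classification and the main theorems

### D.1. Equal losses imply equal logits

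In (C), it remains to show that $\hat Y=\hat Y'$. This gives $R=R'$, and Lemma C.3 then applies.

Equality of the cross-entropies on example $n$ means that

$$\sum_ke^{\hat Y_{kn}-\hat Y_{y_nn}}=\sum_ke^{\hat Y'_{kn}-\hat Y'_{y_nn}} .$$

By (E2), this holds for all $T$. The exponents are linear in $T-T_0$, where $T_0$ is the point used to prove (4). Exponentials of distinct linear forms are linearly independent, so the two lists of exponents agree up to order.

The columns of $R$ sum to zero, and so do those of $\hat Y=RK_L$. The same holds for the second network. Summing the exponents therefore gives $\hat Y_{y_nn}=\hat Y'_{y_nn}$. Hence $\hat y'_n=\Pi_n\hat y_n$ for a permutation matrix $\Pi_n$ that fixes the class $y_n$. If $C=2$, then $\Pi_n=I$ and we are done. Let $C\ge3$.

We first check that every entry of $K_L$ is non-zero. For the logistic function and under (A2), these entries are positive on the orthant. For tanh, they equal $1$ if layer $L$ is silent. Otherwise, by (5) and Lemma C.1, every real combination of the entries of $Z_L$ is zero or non-constant. By (E3), there is a point $T$ at which $Z_L$ vanishes, and there every entry of $K_L$ equals $1$.

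Now compare coefficients of $c_p$ in $\hat y_n'=\Pi_n\hat y_n$:

$$(K'_L)_{pn}\,e'_p=(K_L)_{pn}\,\Pi_ne_p .$$

Since $e_p'=\Pi_pe_p$, we have $e_p'^Te_p'=e_p^Te_p\ne0$. Taking squared norms gives $(K_L')_{pn}=\pm(K_L)_{pn}$, and so $e'_p=\pm\Pi_ne_p$. At $T_0$, this becomes

$$\delta_{y_p}-\mathbf 1/C=\pm(\Pi_n\delta_{y_p}-\mathbf 1/C).$$

The minus sign would give $C-1\ge2$ positive entries on the right and only one on the left. So the sign is plus, and $\Pi_n$ fixes $y_p$. Every class occurs as some $y_p$, so $\Pi_n=I$. This completes the proof of Proposition B.1. ∎

### D.2. Proofs of the main results

*Proof of Theorem 3.1.* Consider the set of tuples $(\omega,\theta,R,\theta',R')$ in which both networks are stationary with the given error matrices, $J(\theta)=J(\theta')$, and the networks are inequivalent. Inequivalence is an open condition, because there are finitely many relabellings. The other conditions are analytic equations. If the projection of this set to $\omega$ were not null, Lemma A.2 would give a tied pair of inequivalent networks. This contradicts Proposition B.1.

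In (R) and (C), the same argument applies with $\hat Y=\hat Y'$ in place of equal objective values. Thus conditions 2 and 3 each imply condition 1 for almost every task. Condition 1 clearly implies the others.

Finally, assume condition 4. Then $\hat Y-\hat Y'=(R-R')K_L$. The error matrix is the negative gradient of a convex function of $\hat Y$, so

$$0\ge\langle R-R',\hat Y-\hat Y'\rangle=\|(R-R')\bar H_L^T\|_F^2 .$$

Hence $(R-R')K_L=0$, which is condition 3. ∎

*Proof of Theorem 3.2.* The objective is continuous and at least $\frac12\|\theta\|^2$, and the constraint set in (I) is closed. A minimiser therefore exists whenever the problem is feasible. In (R) and (C), all minimisers are stationary. In (I), Sard's theorem shows that almost every $Y$ is a regular value of $\theta\mapsto\hat Y$ (for each $a$, under (A2)). For such $Y$, every minimiser has a Lagrange multiplier. All minimisers have the same objective value, so Theorem 3.1 applies. ∎

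*Proof of Corollary 4.1.* The sequence is bounded, and each of its limit points is a global minimiser. The RSMs are continuous in $\theta$, and by Theorem 3.2 they agree at all global minimisers. ∎

*Proof of Corollary 4.2.* Add a tanh neuron whose incoming weights, bias and outgoing weights are zero. This adds a zero row to $H_\ell$ and to $\Delta_\ell$, so it preserves (2), the outputs and the objective. Pad both networks to common widths and apply Theorem 3.1. There are countably many choices of widths, so one null set serves for all. ∎

## E. ReLU networks

*Proof of Theorem 5.1.* Let $x_1<\dots<x_5$ be close to $(-2,-1,0,1,2)$. Put $\varrho(t)=\sqrt{1+t^2}$ and $(\epsilon_2,\epsilon_3,\epsilon_4)=(-1,1,-1)$. Let $g$ be the continuous function that vanishes outside $(x_1,x_5)$, is linear between consecutive inputs, and satisfies $g(x_k)=\epsilon_k\varrho(x_k)$ for $k=2,3,4$.

The slopes of $g$ on $(x_1,x_5)$ are close to $\pm\sqrt2$ or $\pm(1+\sqrt2)$. So $|g|$ falls from each of its three peaks at a rate greater than $1$. Since $\varrho$ is $1$-Lipschitz, $|g|\le\varrho$ everywhere.

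*A lower bound.* Let $r_n$ be the jump in the slope of $g$ at $x_n$. Since $g$ has compact support,

$$\sum_nr_n=0,\qquad g(t)=\sum_nr_n(t-x_n)_+=\sum_nr_n(x_n-t)_+ .$$

For $w\ne0$, it follows that

$$\Big|\sum_nr_n(wx_n+b)_+\Big|=|w|\,|g(-b/w)|\le\sqrt{w^2+b^2}.$$

For $w=0$, the sum vanishes. Every network with input weights $w_j$, hidden biases $b_j$ and readout weights $v_j$ therefore satisfies

$$\langle r,\hat Y\rangle\le\sum_j|v_j|\sqrt{w_j^2+b_j^2}\le\Omega(\theta).\tag{9}$$

*Networks attaining the bound.* For $\alpha_k,\beta_k>0$, define

$$f(x)=\sum_{k=2}^4\epsilon_k\big[\alpha_k(x-x_k)_++\beta_k(x_k-x)_+\big].$$

Realise the term $\epsilon_k\alpha_k(x-x_k)_+$ by a neuron with $(w,b)=\sqrt{\alpha_k/\varrho(x_k)}\,(1,-x_k)$ and $v=\epsilon_k\sqrt{\alpha_k\varrho(x_k)}$. Realise the mirrored terms likewise, and set all other parameters to zero. Then

$$\Omega=\sum_k(\alpha_k+\beta_k)\varrho(x_k)=\langle r,f(X)\rangle .$$

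By (9), this network is optimal for (I) with $Y=f(X)$. It is also optimal for (R) with $Y=f(X)+\lambda r$. Indeed, (9) gives $J\ge\frac1{2\lambda}\|\hat Y-Y\|^2+\langle r,\hat Y\rangle$, and the right-hand side is minimised at $\hat Y=f(X)$.

*The datasets form an open set.* The six ramps span all continuous piecewise linear functions with knots at $x_2,x_3,x_4$. The linear map $(\alpha,\beta)\mapsto f(X)$ is therefore onto $\mathbb R^5$. Hence $(X,\alpha,\beta)\mapsto(X,Y)$ is a submersion, and its image is open.

*The RSM varies.* Let $(q_2,q_3,q_4)=(x_4-x_3,\ x_4-x_2,\ x_3-x_2)$. Then $\sum_k\epsilon_kq_k(x-x_k)=0$ for all $x$. For small $|s|$, replacing $(\alpha,\beta)$ by $(\alpha+sq,\beta-sq)$ therefore leaves $f$ unchanged and gives another global minimiser. Only the neuron realising $(x-x_2)_+$ responds to both $x_3$ and $x_5$, so

$$(\mathrm{RSM}_1)_{35}=\frac{\alpha_2+sq_2}{\varrho(x_2)}\,(x_3-x_2)(x_5-x_2).$$

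This entry is strictly increasing in $s$. ∎
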